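# Sharp Limits on Lowering the MCRB Bias Floor of MIMO Radar in Multipath with Unitarily Invariant Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multiple-input multiple-output (MIMO) radar that ignores multipath has a direction-of-arrival (DOA) error floor, given by the bias term of the misspecified Cramér-Rao bound (MCRB). Fitting an unknown noise covariance is a standard way to absorb unmodeled echoes. This paper determines how much it can gain in the three-path, single-reflector model, with orthogonal waveforms and arrays that each contain an unambiguous three-element uniform subarray. We treat all unitarily invariant Gaussian covariance models with free scale and white-noise level. Such a model can remove the floor in every scene above a given signal-to-multipath ratio (SMR) if and only if that ratio is at least 4 (6 dB). With a fixed margin above this threshold, the smallest worst-case bias term has order $\min\{\mathrm{SMR}^{-1},\mathrm{SMR}^{-1/2}\mathrm{SNR}^{-1/4}\}$, where SNR is the per-sample signal-to-noise ratio. A model with two equal interference eigenvalues attains both limits. Under the usual unstructured covariance model, the pseudo-true DOA instead converges to the reflector as the SNR grows, however weak the reflection is.

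## I. Introduction

Automotive radars observe targets close to roads and guardrails. An echo reflected by such a surface can share the range-Doppler cell of the target and bias its DOA estimate. One remedy is to estimate the reflected paths as well [2]. Simpler receivers keep the single-target model, and their error is described by the MCRB [3]–[5]. This bound is the sum of a covariance term, which vanishes with the observation time, and a bias term, which does not.

Levy-Israel, Bilik, and Tabrikian [1] derived the MCRB for a MIMO radar that receives one direct and two singly reflected paths. They found an error floor at high SNR and argued that the bound is unchanged when the white-noise power is unknown. They also cautioned that a general unknown covariance may change it.

A change could be an improvement. Maximum likelihood estimation with unknown covariance is standard in radar [6], [7], and it has been used to suppress multipath in satellite navigation [8]. Common variants constrain the interference rank [9] or the condition number [10]. Rosenthal and Tabrikian [11] select the interference rank by minimizing the MCRB, but the bias term is zero in their DOA example. To our knowledge, how far the choice of covariance model can lower the floor of [1] has not been studied.

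In this work, we answer this question, under the assumptions of Section II, for a class that includes the white, unstructured, low-rank-plus-white, and bounded-condition-number models. There are three main contributions.

1. We prove lower bounds on the bias term that hold for every model in the class at every SNR, for reflectors close to the target and outside a narrow set of phases.
2. We construct one model that matches these bounds up to constants. This gives the sharp 6 dB threshold and, with a margin above it, the worst-case law stated in the abstract.
3. We show that the unstructured model locks onto the reflector at high SNR. Hence the equivalence of known and unknown noise in [1] cannot be extended to a full covariance matrix at any finite SMR.

The singular values of a matrix are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Conjugation, Hermitian transpose, and the Frobenius norm are $(\cdot)^*$, $(\cdot)^H$, and $\|\cdot\|_F$. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on the arrays, the field of view, and the margin $\eta$ named in each statement. They do not depend on the covariance model, the reflector, or the SNR.

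Section II formulates the problem, and Section III states the bounds. Section IV evaluates them in the worst case and on a road. Section V discusses their scope, and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

Consider colocated linear arrays of $M_r$ receivers and $M_t$ transmitters. Their positions $\ell_i^r$ and $\ell_i^t$ are measured in wavelengths, with $\sum_i\ell_i^r=\sum_i\ell_i^t=0$. For a target at angle $\theta$, a direction $\theta'$ is represented by $v=\sin\theta'-\sin\theta$. After diagonal unitary changes of coordinates, the steering vectors are
$$a_v=M_r^{-1/2}\big[e^{j2\pi\ell_i^rv}\big]_i,\qquad b_v=M_t^{-1/2}\big[e^{-j2\pi\ell_i^tv}\big]_i .$$
The field of view $\mathcal V$ is a compact interval with the target, $v=0$, in its interior. Throughout, we assume:

**(A)** Each array contains three equally spaced elements whose spacing is less than $1/\mathrm{length}(\mathcal V)$.

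The $3\times4$ radar of [1] satisfies (A) when $\mathrm{length}(\mathcal V)<1/2$.

A *scene* consists of a reflector direction $d\in\mathcal V\setminus\{0\}$ and an indirect-to-direct amplitude ratio $\rho=|\rho|e^{-j\Delta\phi}$, with $0<|\rho|\le1$. Thus $\mathrm{SMR}=|\rho|^{-2}$. The three-path response of [1] is
$$X=a_0b_0^H+\rho\,(a_db_0^H+a_0b_d^H). \tag{1}$$
The paths share one delay and Doppler shift, which we take as compensated. The normalized samples are independent, with
$$y_k\sim\mathcal{CN}(Xp_k,\varepsilon I),\qquad \frac1K\sum_{k=1}^Kp_kp_k^H=I,$$
where $p_k$ is the known waveform and $\mathrm{SNR}=1/\varepsilon$ is the per-sample SNR.

The estimator ignores the multipath. It assumes $y_k\sim\mathcal{CN}(\gamma a_vb_v^Hp_k,R)$, with unknown $\gamma\in\mathbb C$, $v\in\mathcal V$, and $R\in\mathcal R$.

**Definition.** An *invariant model* is a nonempty, relatively closed set $\mathcal R$ of positive definite matrices such that $cURU^H+tI\in\mathcal R$ whenever $R\in\mathcal R$, $U$ is unitary, $c>0$, and $t\ge0$.

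Such a model constrains only the eigenvalues of $R$, so it encodes nothing about the reflector geometry. The *white model* $\{tI:t>0\}$ is the one discussed in [1].

Define the *residual* $E(\gamma,v)=X-\gamma a_vb_v^H$. Up to an additive constant, the Kullback-Leibler divergence per sample is
$$L(\gamma,v,R)=\log\det R+\mathrm{tr}\big(R^{-1}(\varepsilon I+EE^H)\big). \tag{2}$$
Its sublevel sets are compact, so a minimizer $(\gamma,h,R)$ exists. We call $h$ the pseudo-true DOA. The bias term of the MCRB, in sine coordinates, is
$$B=h^2 .$$
As $K\to\infty$, the misspecified maximum likelihood estimate approaches the set of minimizers (cf. [12]). All statements below hold for every minimizer.

## III. Bound Derivation

The bounds are expressed through
$$\delta=|\rho d|,\qquad \Phi=\delta^2\min\big\{1,\ (\mathrm{SNR}\,\delta^4d^4)^{-2/3}\big\}. \tag{3}$$

### A. Lower Bound for All Invariant Models

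**Theorem 1.** For each $\eta\in(0,1/2]$ there is $d_0\in(0,1]$ such that the following hold for $0<|d|\le d_0$, every invariant model, and every SNR.

(a) If $\big|\cos\Delta\phi+2|\rho|\big|\ge\eta$, then $B\gtrsim\Phi$.

(b) If $\mathrm{Re}\,\rho\le-1/2-\eta$, then $B\gtrsim\delta^2$.

In both cases, the white model has $B\asymp\delta^2$.

The proof appears in Appendix B. In case (a), no invariant model improves on the white model by more than a constant factor until the SNR reaches order $\mathrm{SMR}^2/d^8$. In case (b), none ever does.

### B. A Model That Attains the Bound

The residual has rank two at the target for every $\gamma$. Away from the target and the reflector, it has rank three unless $\gamma=0$. A covariance model can therefore locate the target by favoring residuals of low rank. At the reflector, however, one amplitude gives rank one:
$$E(-\rho^2,d)=(a_0+\rho a_d)(b_0^H+\rho b_d^H). \tag{4}$$
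This is the familiar factorization of the four-path echo, with the fitted target supplying the missing double bounce.

A successful model must reward rank two and give no further reward for rank one. This suggests
$$\mathcal R_2=\{tI+c\Pi:\ t>0,\ c\ge0,\ \Pi\text{ an orthogonal projector of rank }2\}.$$
Put $z_r=a_0^Ha_d$, $z_t=b_d^Hb_0$, and
$$\mu=\min_{z\in\{z_r,z_t\}}\Big\{\tfrac12(1+|z|^2)+2\,\mathrm{Re}(\rho z)\Big\}. \tag{5}$$

**Theorem 2.** For the model $\mathcal R_2$, every scene with $\mu\ge\eta>0$ satisfies $B\lesssim\Phi$ at every SNR.

The proof appears in Appendix C. It does not require $d$ to be small. Assumption (A) gives $|z_r|,|z_t|<1$, so $2|z|<1+|z|^2$. Centering gives $z_r,z_t=1+O(d^2)$. Hence
$$\mu>0\ \text{ and }\ \mu\ge\tfrac12-|\rho|\quad\text{if }|\rho|\le\tfrac12,\qquad\qquad \mu=1+2\,\mathrm{Re}\,\rho+O(d^2). \tag{6}$$
For close reflectors, Theorem 1(b) and Theorem 2 therefore meet at the line $\mathrm{Re}\,\rho=-1/2$.

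### C. The Unstructured Model

**Theorem 3.** If $\mathcal R$ consists of all positive definite matrices, then in every scene and at every SNR,
$$(h-d)^2\lesssim\frac1{\mathrm{SNR}\,\delta^4}.$$
In particular, $B\to d^2$ as $\mathrm{SNR}\to\infty$.

The proof appears in Appendix D. For weak reflections, the white model has $B\lesssim d^2/\mathrm{SMR}$ (Lemma 1(c) below). Estimating the full covariance thus raises the floor by a factor of order at least SMR.

## IV. Bound Evaluation

### A. Worst-Case Analysis

**Corollary 1.** Let $0<r\le1$. There is an invariant model for which $B\to0$ as $\mathrm{SNR}\to\infty$ in every scene with $|\rho|\le r$ if and only if $r\le1/2$.

*Proof.* For $r\le1/2$, apply Theorem 2 and (6) to each scene. For $r>1/2$, apply Theorem 1(b) with $\rho=-r$. ∎

**Corollary 2.** For $0<r\le1/2-\eta$ and every SNR,
$$\inf_{\mathcal R\text{ invariant}}\ \sup_{|\rho|\le r,\ d}\ B\ \asymp\ \min\{r^2,\ r\,\mathrm{SNR}^{-1/4}\},$$
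and $\mathcal R_2$ attains this order.

*Proof.* Clearly $\Phi\lesssim r^2$. The inequality $\min\{1,y^{2/3}\}\le y^{1/4}$ gives $\Phi\le|\rho|\varepsilon^{1/4}$. The upper bound now follows from Theorem 2 and (6).

For the lower bound, apply Theorem 1(a) with $\rho=r$ and $d=d_0\min\{1,(\varepsilon/r^4)^{1/8}\}$. Then $\delta^4d^4\le\varepsilon$, so $\Phi=d_0^2\min\{r^2,r\varepsilon^{1/4}\}$. ∎

The infimum allows the model to be tuned to both $r$ and the SNR. The model $\mathcal R_2$ needs neither.

### B. Automotive Scenario

For a perfectly reflecting road, $|\rho|=1$, and the condition in Theorem 1(a) always holds. Fix $\Delta\phi\in(-\pi,\pi]$ and let $d$ be sufficiently small. With constants depending on $\Delta\phi$, the best bias term over all invariant models is
$$B\asymp\begin{cases}d^2\min\{1,(\mathrm{SNR}\,d^8)^{-2/3}\},&|\Delta\phi|<2\pi/3,\\[2pt] d^2,&|\Delta\phi|>2\pi/3.\end{cases}$$
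The floor is therefore removable on two thirds of the phase circle and irremovable on the remaining third.

In the road geometry of [1], with radar height $h_r$ and target range $r_d$, one has $|d|\sim2h_r/r_d$. As $r_d\to\infty$, the reflection coefficient tends to $-1$ and the path difference tends to zero, so $\rho\to-1$. Theorem 1(b) then gives $B\gtrsim(h_r/r_d)^2$ at all sufficiently long ranges, for every invariant model and every SNR.

## V. Discussion

The obstruction below 6 dB also affects common models that use the array geometry.

**Proposition 1.** Let $\mathcal R$ be any relatively closed set of positive definite matrices that contains $tI+P_0a_0a_0^H+P_1a_da_d^H$ for all $t,P_0,P_1>0$. Restrict the fitted amplitude to $|\gamma|\le\Gamma$, where $1\le\Gamma<\infty$. If $\mathrm{Re}(\rho z_t)<-1/2$, then $\liminf_{\mathrm{SNR}\to\infty}B>0$.

The proof appears in Appendix D. The proposition covers every model that can represent two uncorrelated jammers in white noise. Examples are the Toeplitz model of a uniform array and the persymmetric model of a symmetric array. The rate bound of Theorem 1(a) is not claimed for these models.

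The covariance term of the MCRB is nonnegative, so our lower bounds apply to the full MCRB wherever it is defined. The upper bounds concern only the bias term, which is the error that remains as $K\to\infty$. None of the bounds restricts estimators that model the reflector explicitly.

All results are for the three-path model (1). A double-bounce path changes the rank structure on which the proofs rest and would require a separate analysis.

## VI. Conclusion

In the three-path model, an invariant covariance model can remove the MCRB bias floor in all scenes exactly when the SMR is at least 4. Even then, the gain is slow. With a margin above the threshold, the worst-case bias term stays at the white-model order until the SNR reaches order $\mathrm{SMR}^2$, and then decays as $\mathrm{SNR}^{-1/4}$. Two equal interference eigenvalues suffice to attain these limits, whereas a fully unknown covariance moves the pseudo-true DOA to the reflector.

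## Appendix A: Properties of the Residual

Let $\mathcal S_r=\mathrm{span}\{a_0,a_d\}$ and $\mathcal S_t=\mathrm{span}\{b_0,b_d\}$. Put $s_r=(1-|z_r|^2)^{1/2}$ and $s_t=(1-|z_t|^2)^{1/2}$. Choose orthonormal bases $(a_0,a^\perp)$ and $(b_0,b^\perp)$ of these spaces with
$$a_d=z_ra_0+s_ra^\perp,\qquad b_d=z_t^*b_0+s_tb^\perp .$$
A bar denotes orthogonal projection onto these spaces, written in these bases. Then
$$\bar X=\begin{pmatrix}w&\rho s_t\\ \rho s_r&0\end{pmatrix},\qquad w=1+\rho(z_r+z_t),\qquad \bar E=\bar X-\gamma\bar a_v\bar b_v^H, \tag{7}$$
and $\sigma_i(\bar E)\le\sigma_i(E)$. Also, $\|X\|_F\le3$ and $\mathrm{rank}\,E\le3$.

The sine of the angle between $a_0$ and $a_v$ has order $|v|$. The upper bound follows from smoothness. For the lower bound, the sine is at least the modulus of any $2\times2$ minor of $[a_0,a_v]$, and (A) supplies a minor of order $|v|$. The same holds for $b_v$. Hence
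$$s_r,s_t\asymp|d|,\qquad m:=|\rho|s_r\asymp\delta,\qquad n:=|\rho|s_t\asymp\delta .$$

At $v=d$, the columns of $E$ lie in $\mathcal S_r$ and those of $E^H$ lie in $\mathcal S_t$. Use orthonormal bases of these spaces that start with $a_d$ and $b_d$. The $(1,1)$ entry of $E(\gamma,d)$ can then be set freely through $\gamma$. By (1), its $(2,1)$, $(1,2)$, and $(2,2)$ entries have moduli
$$s_r|\rho+z_t^*|,\qquad s_t|\rho+z_r^*|,\qquad s_rs_t. \tag{8}$$

The remainder formula for linear interpolation gives, for all $v\in\mathcal V$,
$$a_v=(1-v/d)a_0+(v/d)a_d+O(|v||v-d|), \tag{9}$$
and likewise for $b_v$.

**Lemma 1.** Every residual $E(\gamma,v)$ satisfies:

(a) $\sigma_1\sigma_2\sigma_3\gtrsim|\gamma|\delta^2v^2(v-d)^2$;

(b) $\sigma_3\le|\gamma|$ and $\sigma_3\lesssim|\gamma||v||v-d|$;

(c) $|w||v|\lesssim\|E\|_F+\delta$.

*Proof.* (a) Write
$$E=[a_0,a_d,a_v]\begin{pmatrix}1&\rho&0\\ \rho&0&0\\0&0&-\gamma\end{pmatrix}[b_0,b_d,b_v]^H .$$
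Take the $3\times3$ minor on the elements given by (A). The middle determinant has modulus $|\gamma||\rho|^2$. Each outer one is a Vandermonde determinant of modulus $\gtrsim|d||v||v-d|$. No $3\times3$ minor exceeds $\sigma_1\sigma_2\sigma_3$ in modulus.

(b) Projecting the columns of $E$ onto $\mathcal S_r$ gives a matrix of rank at most two. Thus $\sigma_3\le|\gamma|\,\mathrm{dist}(a_v,\mathcal S_r)$. Now use (9).

(c) By (7), $\|wa_0b_0^H-\gamma a_vb_v^H\|_F\lesssim\|E\|_F+\delta$. Project the columns onto the orthogonal complement of $a_v$. ∎

The next lemma contains everything that the lower bound uses about the covariance model.

**Lemma 2.** Let $(\gamma,h,R)$ minimize (2) over an invariant model, and let $\sigma_i$ be the singular values of its residual. Then $\sigma_1\le4$ and $|\gamma|\le7$. If another residual has singular values $\sigma_i'\le(1-\kappa)\sigma_i$ for $i=1,2$, where $0<\kappa<1$, then
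$$\sigma_3'^{\,2}\ge\frac{\kappa}{4M_r}\min\{\varepsilon,\sigma_1^2\}. \tag{10}$$

*Proof.* Let $0<\omega_1\le\dots\le\omega_{M_r}$ be the eigenvalues of $W=R^{-1}$. The standard trace inequality for Hermitian matrices gives, for any residual $E'$,
$$\min_{U\text{ unitary}}\mathrm{tr}(UWU^HE'E'^H)=\sum_i\omega_i\sigma_i'^{\,2}.$$
Rotating $R$ changes no other term of (2). Minimality therefore implies
$$Q:=\mathrm{tr}(WEE^H)=\sum_i\omega_i\sigma_i^2\le\sum_i\omega_i\sigma_i'^{\,2}. \tag{11}$$
The residual (4) has rank one and norm at most 4. Hence $\omega_1\sigma_1^2\le16\omega_1$, and $|\gamma|\le4+3$.

The derivative of (2) along $cR$ vanishes at $c=1$, and its derivative along $R+tI$ is nonnegative at $t=0$. These two facts give
$$\varepsilon\sum_i\omega_i+Q=M_r,\qquad \sum_i\omega_i\ge\mathrm{tr}\big(W^2(\varepsilon I+EE^H)\big)\ge\varepsilon\sum_i\omega_i^2 .$$
Consequently, $\omega_i\le M_r/\varepsilon$ and
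$$Q=\sum_i(1-\varepsilon\omega_i)\ge\sum_i(1-\varepsilon\omega_i)^2.$$
If $\varepsilon\omega_1\le1/2$, then $Q\ge1/4$. Otherwise, $Q\ge\omega_1\sigma_1^2\ge\sigma_1^2/(2\varepsilon)$. In both cases, $\varepsilon Q\ge\min\{\varepsilon,\sigma_1^2\}/4$.

Finally, (11) gives $Q\le(1-\kappa)Q+M_r\sigma_3'^{\,2}/\varepsilon$, which proves (10). ∎

## Appendix B: Proof of Theorem 1

We show that any residual too close to the target has a competitor that violates (10). Write
$$N_x=\begin{pmatrix}x&n\\ m&0\end{pmatrix},\qquad G=\cos\Delta\phi+2|\rho|=\mathrm{Re}\Big\{\frac{|\rho|}{\rho}(1+2\rho)\Big\}.$$
Note that $\sigma_1(N_x)\ge m\gtrsim\delta$.

**Lemma 3.** Let $\lambda>0$, $|m'|\le\lambda m$, and $|n'|\le\lambda n$. For all $x,e'\in\mathbb C$, there is $x'$ with $|x'|\le\lambda|x|$ such that $N'=\begin{pmatrix}x'&n'\\ m'&e'\end{pmatrix}$ satisfies
$$\sigma_1(N')\le\lambda\sigma_1(N_x)+|e'|,\qquad \sigma_2(N')\le\lambda\sigma_2(N_x).$$

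*Proof.* Let $N''$ be $N'$ with $e'$ replaced by zero. For this zero pattern, the singular values depend only on the moduli of the entries. The spectral norm is monotone in nonnegative entries, so $\sigma_1(N'')\le\lambda\sigma_1(N_x)$ whenever $|x'|\le\lambda|x|$. This proves the first inequality.

If $\lambda|xe'|>|m'n'|$, take $x'=m'n'/e'$, so that $\sigma_2(N')=0$.

Otherwise, take $|x'|=\lambda|x|$, with the phase for which $|\det N'|=|m'n'|-|x'e'|$. Then $|\det N'|\le|\det N''|$ and $\|N'\|_F\ge\|N''\|_F$. For any $2\times2$ matrix $N$,
$$2\sigma_2(N)=\sqrt{\|N\|_F^2+2|\det N|}-\sqrt{\|N\|_F^2-2|\det N|}.$$
This is nondecreasing in $|\det N|$ and nonincreasing in $\|N\|_F$, so $\sigma_2(N')\le\sigma_2(N'')$. Finally, $N''$ equals $\lambda N_x$ multiplied on both sides by diagonal contractions. ∎

**Lemma 4.** There are positive constants $C,\tau_0,d_0$ such that the following hold for $|d|\le d_0$ and $v=\tau|\rho|d$ with $|\tau|\le\tau_0$.

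(i) If $\sigma_1(E(\gamma,v))\le4$, there is $x$ with $|x|\le4$ such that
$$\sigma_i(E(\gamma,v))\ge(1-C|\tau|)\sigma_i(N_x),\qquad i=1,2.$$

(ii) If $G\tau\ge\eta|\tau|$ and $|x|\le4$, some residual $E'=E(\gamma',v)$ satisfies
$$\sigma_i(E')\le(1-\eta|\tau|/2)\sigma_i(N_x),\quad i=1,2,\qquad\quad \sigma_3(E')\lesssim\tau^2\delta^2d^2 .$$

*Proof.* Take $\tau_0,d_0\le1$ small, with $[-d_0,d_0]\subset\mathcal V$. The first coordinates of $\bar a_v$ and $\bar b_v$ are $1+O(v^2)$. By (9), these vectors are proportional to $(1,\xi)^T$ and $(1,\zeta)^T$, where
$$\xi=(v/d)s_r(1+O(d)),\qquad \zeta=(v/d)s_t(1+O(d)).$$
Pass to the orthonormal bases obtained by normalizing $(1,\xi)^T,(-\xi^*,1)^T$ and $(1,\zeta)^T,(-\zeta^*,1)^T$. Then $\bar E$ becomes $\begin{pmatrix}x&n_v\\ m_v&e_v\end{pmatrix}$. The entry $x$ is affine in $\gamma$, with slope of modulus at least $1/2$. The other entries are
$$\begin{aligned}m_v&=\nu(\rho s_r-w\xi-\rho s_t\xi\zeta),\\ n_v&=\nu(\rho s_t-w\zeta^*-\rho s_r\xi^*\zeta^*),\\ e_v&=\nu(w\xi\zeta^*-\rho s_t\xi-\rho s_r\zeta^*),\end{aligned}$$
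where $\nu=[(1+|\xi|^2)(1+|\zeta|^2)]^{-1/2}$. Since $w=1+2\rho+O(d^2)$ and $|\xi|,|\zeta|\lesssim|\tau|\delta$,
$$\frac{|m_v|}m,\ \frac{|n_v|}n=1-G\tau+O(|\tau d|+\tau^2),\qquad |e_v|\lesssim|\tau|\delta^2. \tag{12}$$

(i) Here $|x|\le4$. Let $N$ be $\bar E$ with $e_v$ replaced by zero. Its entries are bounded and $|\det N|\gtrsim\delta^2$, so $\sigma_1(N^{-1})\lesssim\delta^{-2}$. Hence $\bar E=N(I+O(\tau))$. Moreover,
$$N=\mathrm{diag}(1,m_v/m)\,N_x\,\mathrm{diag}(1,n_v/n).$$
The claim follows from (12) and $\sigma_i(E)\ge\sigma_i(\bar E)$.

(ii) By (12), Lemma 3 applies with $\lambda=1-3\eta|\tau|/4$. The resulting $x'$ has $|x'|\le4$ and is realized by some $\gamma'$ with $|\gamma'|\lesssim1$. Thus
$$\sigma_i(\bar E')\le\big(\lambda+O(|\tau|\delta)\big)\sigma_i(N_x),\qquad D:=|\det\bar E'|\ge|m_vn_v|-4|e_v|\gtrsim\delta^2. \tag{13}$$

It remains to pass from $\bar E'$ to $E'$. By (9), the distances $\beta_r=\mathrm{dist}(a_v,\mathcal S_r)$ and $\beta_t=\mathrm{dist}(b_v,\mathcal S_t)$ are $O(|\tau|\delta|d|)$. Extend each basis by one unit vector so that the spans contain $a_v$ and $b_v$, and regard $E'$ as a $3\times3$ matrix.

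The third row of $E'$ is a multiple of $b_v^H$ of norm $|\gamma'|\beta_r$. Its other rows lie within $O(\delta)$ of multiples of $b_v^H$, because $X=wa_0b_0^H+O(\delta)$ and $|v|\le\delta$. Every $2\times2$ minor that uses the third row is therefore $O(\beta_r\delta)=O(|\tau|\delta^2)$. The same holds for the third column.

The squared moduli of all $2\times2$ minors sum to at least $\sigma_1^2\sigma_2^2$. Hence
$$\sigma_1(E')\sigma_2(E')\le\big(D^2+O(\tau^2\delta^4)\big)^{1/2}\le(1+O(\tau^2))\,\sigma_1(\bar E')\sigma_2(\bar E').$$
Since $\sigma_i(E')\ge\sigma_i(\bar E')>0$ for $i=1,2$, each of the two ratios $\sigma_i(E')/\sigma_i(\bar E')$ is at most $1+O(\tau^2)$. With (13), this proves the first claim for small $\tau_0$ and $d_0$.

Finally, the rank-one update formula for the determinant gives $|\det E'|=|\gamma'|\beta_r\beta_t\,mn$. Therefore $\sigma_3(E')\le|\det E'|/D\lesssim\tau^2\delta^2d^2$. ∎

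*Proof of Theorem 1.* In case (a), put
$$\tau_*=c_1\min\{1,(\varepsilon/(\delta^4d^4))^{1/3}\},$$
where $c_1\le\tau_0$ will be chosen below. In case (b), put $\tau_*=1$. Let $\kappa=\eta\tau_*/4$ and $c_2=\min\{\tau_0,\eta/(4C)\}$. It suffices to prove $|h|>c_2\tau_*\delta$.

Suppose the contrary. Lemmas 2 and 4(i) give $x$ with $|x|\le4$ and $\sigma_i\ge(1-\kappa)\sigma_i(N_x)$ for $i=1,2$. In particular, $\sigma_1\gtrsim\delta$. Since $1-2\kappa\le(1-\kappa)^2$, inequality (10) applies to any residual with
$$\sigma_i'\le(1-2\kappa)\sigma_i(N_x),\qquad i=1,2. \tag{14}$$

In case (a), Lemma 4(ii) with $\tau=\tau_*\,\mathrm{sign}\,G$ supplies such a residual. Then (10) gives
$$\tau_*^4\delta^4d^4\gtrsim\tau_*\min\{\varepsilon,\delta^2\}\ge\tau_*\min\{\varepsilon,\delta^4d^4\}.$$
This says $c_1^3\gtrsim1$, with a constant independent of $c_1$. A small enough $c_1$ gives a contradiction.

In case (b), we have $|\rho|>1/2$ and $|1+\rho|^2\le|\rho|^2-2\eta\le(1-\eta)^2|\rho|^2$. For small $d$, (8) lets us apply Lemma 3 at $v=d$, with $\lambda=1-3\eta/4$ and $|e'|=s_rs_t\lesssim|d|\,\sigma_1(N_x)$. The resulting residual satisfies (14) and has $\sigma_3'=0$. This contradicts (10).

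The white model minimizes $\|E\|_F$, so its residual satisfies $\|E\|_F\le\|E(w,0)\|_F\lesssim\delta$. In both cases $|1+2\rho|\ge\eta$, so $|w|\gtrsim1$ for small $d$. Lemma 1(c) then gives $B\lesssim\delta^2$. The pseudo-true DOA of this model does not depend on the SNR, so the lower bound at low SNR gives $B\gtrsim\delta^2$. ∎

## Appendix C: Proof of Theorem 2

Define
$$F(v)=\min_\gamma\|E(\gamma,v)\|_F^2=\|X-(a_v^HXb_v)a_vb_v^H\|_F^2,\qquad F_0=F(0)=m^2+n^2\asymp\delta^2 .$$
The function $\sqrt F$ is Lipschitz with constant $O(1)$. From (5), (7), and (8),
$$\mathrm{Re}\,w\ge\mu,\qquad F(d)\lesssim d^2,$$
and
$$F(d)-F_0=s_r^2\Big[\tfrac{1+|z_t|^2}2+2\mathrm{Re}(\rho z_t)\Big]+s_t^2\Big[\tfrac{1+|z_r|^2}2+2\mathrm{Re}(\rho z_r)\Big]\gtrsim d^2 .$$
It follows that
$$\sqrt{F(d)}-\sqrt{F_0}\gtrsim|d|. \tag{15}$$

Put $q=M_r-2$ and $T=\sigma_1^2+\sigma_2^2$. Since $X$ has rank two, $T>0$. In minimizing (2) over $\mathcal R_2$, the trace inequality aligns $\Pi$ with the two leading eigenvectors of $EE^H$. The optimal eigenvalues of $R$ are then the group averages of those of $\varepsilon I+EE^H$, as in [13]. The criterion becomes
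$$2\log(\varepsilon+T/2)+q\log(\varepsilon+\sigma_3^2/q)+M_r .$$

Compare a minimizer $(\gamma,h)$ with $(w,0)$, which has $T=F_0$ and $\sigma_3=0$. This gives $T\le F_0$ and
$$1+\frac{\sigma_3^2}\varepsilon\le\Big(1+\frac{\sigma_3^2}{q\varepsilon}\Big)^q\le\Big(\frac{2\varepsilon+F_0}{2\varepsilon+T}\Big)^2\le\frac{F_0^2}{T^2}.$$
Since $\sigma_1\sigma_2\le T/2$, we obtain
$$(\sigma_1\sigma_2\sigma_3)^2\le\varepsilon F_0(F_0-T). \tag{16}$$
We also have
$$F(h)\le\|E\|_F^2=T+\sigma_3^2\le F_0+\sigma_3^2. \tag{17}$$
Lemmas 1(b) and 2 give $\sigma_3\lesssim|h||h-d|$. Four estimates follow.

1. *The estimate is near the target.* We have $\|E\|_F^2\le3T/2\lesssim\delta^2$ and $|w|\ge\eta$. Lemma 1(c) gives $|h|\lesssim\delta$.

2. *The amplitude is not small.* By (17) and Lemma 1(b), $(\|X\|_F-|\gamma|)^2\le F_0+|\gamma|^2$. Since $\|X\|_F^2=F_0+|w|^2$, this gives $|\gamma|\ge\eta^2/6$.

3. *The estimate is away from the reflector.* By (17) and the Lipschitz property,
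$$\sqrt{F(d)}\le\sqrt{F_0}+\sigma_3+O(|h-d|)\le\sqrt{F_0}+O(|h-d|).$$
Now (15) gives $|h-d|\gtrsim|d|$.

4. *The gain in fit is small.* By (17) and the first estimate,
$$F_0-T\le F_0-F(h)+\sigma_3^2\lesssim\delta|h|+h^2\lesssim\delta|h|.$$

Insert estimates 2–4 into Lemma 1(a) and (16). The result is $\delta^4h^4d^4\lesssim\varepsilon\delta^3|h|$, that is,
$$|h|\lesssim\delta\big(\varepsilon/(\delta^4d^4)\big)^{1/3}.$$
Together with estimate 1, this proves $B\lesssim\Phi$. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

The minimum of (2) over all positive definite $R$ is
$$M_r+\sum_{i=1}^{M_r}\log(\varepsilon+\sigma_i^2). \tag{18}$$

*Proof of Theorem 3.* Comparison with (4) gives $\prod_i(1+\sigma_i^2/\varepsilon)\le1+16/\varepsilon$. Hence
$$\sigma_1\sigma_2\le4\sqrt\varepsilon,\qquad \sigma_1\sigma_2\sigma_3\le4\varepsilon .$$
If $4\sqrt\varepsilon>mn/2$, then $\varepsilon\gtrsim\delta^4$, and the claim holds because $\mathcal V$ is bounded.

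Otherwise, $|\det\bar E|\le mn/2$, whereas $|\det\bar X|=mn$. The second coordinates of $\bar a_h$ and $\bar b_h$ are $O(|h|)$, so (7) gives
$$\delta^2\lesssim|\det\bar X-\det\bar E|=|\gamma|\,\big|\bar b_h^H\,\mathrm{adj}(\bar X)\,\bar a_h\big|\lesssim|\gamma|(\delta|h|+h^2).$$
By Lemma 2, $|\gamma|\le7$. This forces $|h|\gtrsim\delta$, and then $|\gamma|h^2\gtrsim\delta^2$. Lemma 1(a) now yields $\delta^4(h-d)^2\lesssim\varepsilon$. ∎

*Proof of Proposition 1.* Take $v=d$ and $\gamma=\rho z_t^*$, so that $|\gamma|\le1$. Then
$$E=a_0(b_0^H+\rho b_d^H)+a_d\,\rho(b_0^H-z_t^*b_d^H).$$
The two row vectors multiplying $a_0$ and $a_d$ have squared norms
$$P_0=1+|\rho|^2+2\mathrm{Re}(\rho z_t)\in(0,|\rho|^2),\qquad P_1=|\rho|^2s_t^2 .$$
Choose $R=\varepsilon I+R_0$, where $R_0=P_0a_0a_0^H+P_1a_da_d^H$. On $\mathcal S_r$, we have $\det R_0=P_0P_1s_r^2$ and $\mathrm{tr}(R_0^{-1}EE^H)=2$. As $\varepsilon\to0$, this choice gives
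$$L=(M_r-2)\log\varepsilon+\log(P_0|\rho|^2s_r^2s_t^2)+M_r+o(1). \tag{19}$$

Suppose that $h\to0$ along a sequence of minimizers with $\varepsilon\to0$. Their amplitudes are bounded, so (7) gives $\sigma_1\sigma_2\to mn$. By (18), their criterion is at least
$$(M_r-2)\log\varepsilon+\log(|\rho|^4s_r^2s_t^2)+M_r+o(1).$$
Since $P_0<|\rho|^2$, this eventually exceeds (19), which contradicts minimality. ∎
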